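\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf When the dominant form takes over: a condensation threshold
for a learner exposed to many forms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.} We ask what the learning algorithm of
\cite{mk} does when its source uses many forms of a rule. The algorithm
turns out to be a random version of Bulgarian solitaire, played with
$N$ cards. For every source, we show that as $N\to\infty$ the mean
stationary frequencies of the learner follow an explicit
Bose--Einstein law, except on forms nearly tied with the most frequent
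one. If the dominant form is more frequent than every other form by a
fixed factor, the learner uses it with frequency
$\max(0,1-N_c/N)+o(1)$. The threshold $N_c$ is explicit, and the error
is uniform in the number of forms. In particular, with a fixed learning
increment and a large number $M$ of forms, all but one of them equally
frequent, the dominant form needs a frequency of order $M^{-1/2}$ to be
boosted appreciably. Far below this level the learner asymptotically
matches its source. We apply the results to scattered noise, to Zipf's
law, and to learning over several generations.

\section{Introduction}

People who learn a language from inconsistent speakers often end up
more consistent than their teachers. The deaf child Simon, studied by
\cite{sn}, acquired American Sign Language from parents who mixed
correct and incorrect forms, and he used many of their preferred forms
more often than they did. This is called frequency boosting, as opposed
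to frequency matching. The number of competing forms matters. In the
experiments of \cite{hkn}, adults reproduced the variation in their
input when there were few alternatives to the main form, and
regularized it when there were many.

\cite{mk} proposed a reinforcement algorithm as a model of boosting.
Its one parameter, $L$, is the inverse of the learning increment. For
$M=2$ forms the learner is a birth-and-death chain. They computed its
mean stationary frequency, proved that the dominant form is boosted,
and showed that the learner becomes fully consistent as $L\to\infty$.
For $M>2$ they relied on simulations, from which they concluded that
the dominant form is boosted even when its frequency only just exceeds
$1/M$. Later work introduced asymmetric updates to account for the
differences between adults and children \citep{rk}, and nonlinear
update functions \citep{mak}. We know of no formula for the output of
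the original algorithm when $M>2$.

In this paper we ask how many competitors a dominant form can overcome,
and what the learner does when there are too many. Let the source have
frequencies $\nu_1\ge\dots\ge\nu_M$, and put $N=L(M-1)$. We prove that
if $\nu_2/\nu_1$ stays bounded away from $1$ and $N\to\infty$, then the
mean stationary frequency of form 1 in the learner's speech is
\begin{equation}\label{main}
P_1=\Big(1-\frac{N_c}{N}\Big)^{+}+o(1),\qquad
N_c=\frac{1}{2\nu_1}\sum_{i=2}^M\frac{\nu_i}{\nu_1-\nu_i},
\end{equation}
where $y^+=\max(y,0)$. No relation between $L$ and $M$ is assumed.
Formula (\ref{main}) follows from an asymptotic law for the frequencies
of all forms that are not nearly tied with the dominant one. We also
give bounds that hold for every finite $L$ and $M$.

Our starting point is that the algorithm is a random version of the
card game Bulgarian solitaire. The deterministic game approaches a
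triangular configuration \citep{brandt,gh}. \cite{popov} bounded the
time that this takes, and treated a different randomization, in which
each pile gives up a card with a fixed probability. Another relative is
the repeated balls-into-bins process \citep{bec}, whose mean-field
limit is described by queues with deterministic service \citep{cp}.
There the collected balls are redistributed independently, whereas here
they all go to one place. Transitions of Bose--Einstein type are well
known in closed Jackson networks \citep{my} and zero-range processes
\citep{eh}, where they are derived from a stationary distribution of
product form. No such formula is available for the learner, so we work
with its dynamics.

Section \ref{sect:alg} formulates the algorithm as a card game and
motivates the limit law. Section \ref{sect:prop} contains the theorems
and their proofs. Section \ref{sect:app} applies them to several kinds
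of source, and Section \ref{sect:conc} concludes.

\section{The learning algorithm}\label{sect:alg}

\subsection{Formulation of the algorithm}

The source emits independent forms $J_t\in\{1,\dots,M\}$, $M\ge2$, with
probabilities $\nu_1\ge\dots\ge\nu_M>0$. The learner of \cite{mk} keeps
$M$ nonnegative weights with integer sum $L$, and uses each form in
proportion to its weight. When form $j$ is heard, every other weight is
lowered by $1/(M-1)$, or to zero if it is smaller than that. The amount
removed is added to weight $j$.

Let us call the amount $1/(M-1)$ a card. The learner then has
$N=L(M-1)$ cards, in piles $X_1(t),\dots,X_M(t)$. At each step
\emph{one card is taken from every nonempty pile, and all these cards
are put on the pile of the form just heard}:
\begin{equation}\label{rule}
\begin{gathered}
X_i(t+1)=Y_i(t)+K_t\one_{\{J_t=i\}},\\
Y_i(t)=(X_i(t)-1)^+,\qquad K_t=\#\{i:X_i(t)>0\}.
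\end{gathered}
\end{equation}
Thus $K_t$ is the number of forms that the learner currently uses. We
study (\ref{rule}) for every positive integer $N$.

After $N$ consecutive occurrences of form 1, all cards are on pile 1,
whatever the initial weights were. The chain therefore converges to a
unique stationary distribution, supported on integer states. It has a
stationary version, indexed by $t\in\mathbb Z$, in which $X(t)$ is a
function of $(J_s)_{s<t}$. We use this version unless we say otherwise,
and often omit $t$. A state is \emph{recurrent} if it has positive
stationary probability. The frequencies of the learner are
$$P_i=\E X_i/N .$$
Rule (\ref{rule}) preserves the coordinatewise order. Hence two
stationary learners with $N'\le N$ cards and the same input satisfy
$X'\le X$ and $K'\le K$.

\subsection{A description of the limit law}

If the form heard always had an empty pile, (\ref{rule}) would be
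Bulgarian solitaire, which settles at about $\sqrt{2N}$ piles. To guess
what happens in general, suppose that $K_t$ stays near a large constant
$z$. Pile $i$ is then a queue that loses one card per step and receives
batches of $z$ cards at rate $\nu_i$. Its mean size is about
$z^2\nu_i/(2(1-z\nu_i))$. This suggests the following definitions. The
function
$$\Phi(z)=\sum_{i=1}^M\frac{z^2\nu_i}{2(1-z\nu_i)}$$
increases from $0$ to $\infty$ on $(0,1/\nu_1)$. Let $a$ be the
solution of $\Phi(a)=N$ in this interval, and set
\begin{equation}\label{Q}
Q_i=\frac{a^2\nu_i}{2N(1-a\nu_i)}
=\frac{a}{2N}\cdot\frac{1}{(a\nu_i)^{-1}-1}.
\end{equation}
The $Q_i$ add up to $1$. They are proportional to Bose--Einstein
occupation numbers with energies $-\log\nu_i$ and fugacity $a$. From
the definition,
\begin{equation}\label{abounds}
a\nu_1<1,\qquad \frac{a^2}{2}\le N\le\frac{a^2}{2(1-a\nu_1)} .
\end{equation}
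The main task below is to prove that $K_t$ does stay near a constant.

\section{Properties of the learning algorithm}\label{sect:prop}

\subsection{Results for all values of the parameters}

We begin with three constraints on the number of piles.

\begin{lemma}\label{lem:K}
Almost surely, for all $t$ and all $u\ge1$,
\begin{gather}
K_{t+1}\le K_t+1-\#\{i:X_i(t)=1\},\label{step}\\
\sum_{s=t-u}^{t-1}K_s\le N+\binom u2,\label{window}\\
1\le K_t\le3\sqrt N.\label{Kmax}
\end{gather}
\end{lemma}

{\bf Proof}: In one step the piles of size one are emptied, and at most
one pile is created. This is (\ref{step}). A pile that receives cards
at step $s$ loses at most $t-1-s$ cards between then and time $t$.
Hence $X_i(t)$ is at least the sum of $K_s-(t-1-s)$ over those
$s\in[t-u,t)$ with $J_s=i$. Summing over $i$ gives (\ref{window}).
Finally, (\ref{step}) gives $K_s\ge K_t-(t-s)$ for $s<t$, so
(\ref{window}) implies $K_t\le N/u+u$. Take $u=\lceil\sqrt N\rceil$.
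\qed

\bigskip

The next theorem shows that the learner always matches its source in
one respect: the probability that a form is in use is exactly
proportional to its source frequency. Write $\beta=\E[K(K+1)/2]$.

\begin{theorem}\label{thm:exact}
For every source and every $N$,
\begin{equation}\label{ident}
\Prob(X_i>0)=\nu_i\,\E K,\qquad \E X_i=\nu_i\big(\E[KY_i]+\beta\big).
\end{equation}
Moreover,
\begin{equation}\label{finite}
\sum_i\Big(\frac{\nu_1}{\nu_i}-1\Big)P_i\le\frac{M(M-1)}{2N},\qquad
\sum_i(\nu_1-\nu_i)P_i\le\frac4{\sqrt N}.
\end{equation}
\end{theorem}

{\bf Proof}: We equate the first two moments of the two sides of
(\ref{rule}), as is usual for a single queue \citep{kingman}. The first
moments give the first identity, since $X_i-Y_i=\one_{\{X_i>0\}}$.
Since $X_i^2-Y_i^2=2X_i-\one_{\{X_i>0\}}$, the second moments give
$$2\E X_i-\nu_i\E K=2\nu_i\E[KY_i]+\nu_i\E K^2,$$
which is the second identity. The first identity also shows that
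\begin{equation}\label{EK}
\nu_1\E K\le1 .
\end{equation}
Put $c_i=\E[KY_i]\ge0$. We have $\sum_iY_i=N-K$ and $K\le M$, so
$$\sum_i\frac{\E X_i}{\nu_i}
=\E\Big[K\Big(N+\frac{(M-2)K+M}{2}\Big)\Big]
\le\frac1{\nu_1}\Big(N+\frac{M(M-1)}2\Big).$$
This is the first bound. Next, $\nu_1\sum_ic_i\le N$ by (\ref{EK}), and
$\sum_i\nu_ic_i=N-\beta$ by (\ref{ident}). Therefore
$\sum_i(\nu_1-\nu_i)c_i\le\beta$, and
$$\sum_i(\nu_1-\nu_i)\E X_i=\sum_i(\nu_1-\nu_i)\nu_i(c_i+\beta)
\le2\nu_1\beta\le3\sqrt N+1,$$
where the last step uses (\ref{Kmax}) and (\ref{EK}).
\qed

\bigskip

In the original parameters, if $\lambda=\nu_1/\nu_2>1$, the first bound
gives
\begin{equation}\label{Lbound}
P_1\ge1-\frac{M}{2L(\lambda-1)} .
\end{equation}
So $P_1\to1$ as $L\to\infty$ for every $M$, which extends Theorem 3.3
of \cite{mk}. For $M=2$, (\ref{Lbound}) agrees with their exact formula
up to a term exponentially small in $L$.

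\subsection{Comparison with queues}

For an integer $b\ge1$, define queues that are driven by the same input
as the learner, but receive batches of the constant size $b$:
$$Z_i(0)=0,\qquad Z_i(t+1)=(Z_i(t)-1)^++b\one_{\{J_t=i\}}.$$
Let $K^b_t$ be the number of nonempty queues. Just before batch $t$
arrives, the receiving pile exceeds the receiving queue by
$$d_t=Y_{J_t}(t)-(Z_{J_t}(t)-1)^+.$$
Put $D^b_t=\min(|d_t|,|K_t-b|)$ if $d_t(K_t-b)<0$, and $D^b_t=0$
otherwise. This is the part of the difference that the batch cancels.
Part (iv) of the next lemma says that such cancellations are scarce.
The idea of counting them comes from couplings of monotone particle
systems \citep{liggett,rez}.

\begin{lemma}\label{lem:Z}
For any initial state of the learner and any $t\ge0$:
\begin{enumerate}[(i)]
\item $\E(K_t^b-b)^+\le\sqrt b$;
\item if $b\nu_i<1$ and $t\ge b$, then
$$\E Z_i(t)\ge\frac{b(b-1)\nu_i}{2(1-b\nu_i)}
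-\frac{4b^3\nu_i}{(1-b\nu_i)^3\,t};$$
\item $X_i(t)\ge Z_i(t)-\sum_{s=0}^{t-1}(b-K_s)^+\one_{\{J_s=i\}}$;
\item $\sum_{s=0}^{t-1}\E D_s^b\le N+t\sqrt b$.
\end{enumerate}
\end{lemma}

{\bf Proof}: (i) The queues start empty and their update is monotone,
so $\E Z_i(t)$ is nondecreasing in $t$. Its increment is
$b\nu_i-\Prob(Z_i(t)>0)$. Hence $\E K_t^b\le b$.

Let $A_i$ be the set of times in $[0,t)$ at which $i$ is heard. The
indicator of $Z_i(t)>0$ is an increasing function of $A_i$. Given
$A_i$, the set $A_j$ for $j\ne i$ contains each remaining time
independently with probability $\nu_j/(1-\nu_i)$. Thus
$\Prob(Z_j(t)>0\mid A_i)$ is a decreasing function of $A_i$. An
increasing and a decreasing function of independent bits have
nonpositive covariance \citep{harris}. It follows that
$\mathrm{Var}\,K_t^b\le\E K_t^b\le b$, which gives (i).

(ii) Let $g=1-b\nu_i$, and let $S_u$ be the random walk with steps
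$b\one_{\{J_s=i\}}-1$, whose drift is $-g$. The process
$W_t=(Z_i(t)-1)^+$ is this walk reflected at zero, so $W_t$ has the law
of $\max_{0\le u\le t}S_u$. The limit law has an exponential tail. The
moment calculation of Theorem \ref{thm:exact}, with $b$ in place of
$K$, shows that its mean is $b(b-1)\nu_i/(2g)$.

By Kac's formula \citep[see][]{spitzer},
$\E W_t=\sum_{u=1}^t\E S_u^+/u$. For $u\ge b$, the fourth central
moment of the binomial distribution gives
$$\E S_u^+\le\frac{\E(S_u+gu)^4}{(gu)^3}
\le\frac{b^4(u\nu_i+3u^2\nu_i^2)}{(gu)^3}\le\frac{4b^3\nu_i}{g^3u}.$$
The terms of Kac's series with $u>t$ therefore add up to at most
$4b^3\nu_i/(g^3t)$. Since $Z_i(t)\ge W_t$, (ii) follows.

(iii) The quantity $(Z_i-X_i)^+$ starts at zero and does not increase
when cards are removed. When batch $s$ arrives, it increases by at most
$(b-K_s)^+\one_{\{J_s=i\}}$.

(iv) Let $U_t=\sum_i(X_i(t)-Z_i(t))^+$, so that $U_0=N$. The removal of
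cards lowers $U_t$ by
$$\#\{i:X_i(t)>0=Z_i(t)\}\ge(K_t-K_t^b)^+\ge(K_t-b)^+-(K_t^b-b)^+ .$$
The arrival of the batch then changes it by
$(d_t+K_t-b)^+-d_t^+=(K_t-b)^+-D_t^b$. Hence
$U_{t+1}-U_t\le(K^b_t-b)^+-D_t^b$. Sum over time, and use (i) and
$U_t\ge0$.
\qed

\subsection{The number of forms in use}

From now on we consider sequences of sources and learners with
$N\to\infty$. Both $M$ and $\nu$ may vary along the sequence, so all
limits are uniform over the sources that satisfy the stated
assumptions. Write $n=\sqrt N$. If
\begin{equation}\label{sub}
a\nu_1\le1-\gamma\quad\mbox{for a fixed }\gamma>0,
\end{equation}
then by (\ref{abounds}) $a$ is of exact order $n$, and $\nu_1=O(1/n)$.
The following proposition is the main step.

\begin{proposition}\label{prop}
Assume $N\to\infty$ and (\ref{sub}). Start the learner at time $0$ in
any recurrent state. Let $\tau$ be integers with $\tau/n\to\infty$, and
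let $T$ be uniform on $\{\tau,\dots,2\tau-1\}$ and independent of the
input. Then $\E(K_T-a)^+=o(n)$, uniformly in the initial state.
\end{proposition}

{\bf Proof}: Take an arbitrary sequence of recurrent initial states.
Lemma \ref{lem:K} still applies, because we are conditioning the
stationary chain on an event of positive probability. For nonnegative
random variables $f_t$ independent of $T$, and for $w\le\tau$,
\begin{equation}\label{avg}
\E\sum_{|t-T|\le w}f_t\le\frac{2w+1}{\tau}\sum_{t=0}^{3\tau-1}\E f_t .
\end{equation}
We also use a standard consequence of the Efron--Stein inequality
\citep[Chapter 3]{blm}. If a function of $k$ independent variables
changes by at most $c$ when one variable is changed, then its variance
is at most $kc^2$.

The number $\theta=n\sum_j\nu_j^2$ measures how often a form is
repeated within $n$ steps. Passing to a subsequence, we may assume that
$\theta$ is bounded away from zero or tends to zero.

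\medskip
\noindent{\it Case 1: $\theta\ge\theta_0>0$.} We show that $K$ cannot
stay high for long, and also that it is unlikely to fall. Fix
$0<\eta<\gamma/6$, and put $u=\lfloor\eta a\rfloor$ and
$b_0=\lceil(1+\eta)a\rceil$.

For large $N$ we have $b_0\nu_1\le1-\gamma/2$ and
$\Phi(b_0)\ge(1+\eta)^2N$. Start empty queues with batch size $b_0$ at
time $T$. By Lemma \ref{lem:Z}(ii) there is a fixed integer
$m=m(\gamma,\eta)$ such that, for large $N$, their expected total size
after $mu$ steps is at least $(1+\eta)N$. Changing one input changes
this total by at most $b_0$, so its variance is $O(n^3)=o(N^2)$. It
therefore exceeds $N$ with probability tending to one. The learner has
only $N$ cards, so Lemma \ref{lem:Z}(iii) gives
\begin{equation}\label{nothigh}
\Prob\big(K_s\ge b_0\mbox{ for all }s\in[T,T+mu]\big)\to0 .
\end{equation}

Next put $h=\lfloor u/(5m)\rfloor$, which is of order $n$. Fix
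$0\le l<m$, write $v=T+lu$, and consider the event
$$F_l=\{K_v\ge a,\ K_{v+u}\le K_v-5h\}.$$
We claim that $\Prob(F_l)\to0$. Let $I=(v-h,v]$ and $I'=[v+u,v+u+h)$.
Call $s\in I$ and $t\in I'$ \emph{linked} if $J_s=J_t$ and this form is
not heard between $s$ and $t$. Each form gives at most one linked pair,
so different pairs are disjoint. Since $t-s\le3u$ and $3u\nu_1\le1/2$,
the number $\Lambda$ of linked pairs satisfies
$$\E\Lambda\ge h^2\sum_j\nu_j^2(1-\nu_j)^{3u}\ge\frac{h^2\theta_0}{2n}.$$
Changing one input changes $\Lambda$ by at most $2$, so its variance is
$O(n)$. Hence, for some constant $c>0$, we have $h\Lambda/2\ge cN$ with
probability tending to one.

Suppose that $F_l$ occurs, and let $b$ be the multiple of $h$ with
$K_v-3h<b\le K_v-2h$. Then $3u\le b\le3n$, and by (\ref{step}),
$$K_s\ge b+h\quad(s\in I),\qquad K_t\le b-h\quad(t\in I').$$
Compare the learner with the queues of batch size $b$ started at time
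$0$, and let $(s,t)$ be a linked pair. After step $s$, both the pile
and the queue of the form $J_s$ hold at least $b\ge t-s$ cards. Each of
them loses exactly $t-s$ cards before batch $t$ arrives. Thus
$$d_t=d_s+K_s-b\ge d_s+h .$$
So $d_s\le-h/2$ or $d_t\ge h/2$, and in either case
$D_s^b+D_t^b\ge h/2$. We conclude that on $F_l$,
$$\sum_{b}\ \sum_{t\in I\cup I'}D_t^b\ge h\Lambda/2,$$
where $b$ now runs over the boundedly many multiples of $h$ in
$[1,3n]$. By (\ref{avg}) and Lemma \ref{lem:Z}(iv), the left side has
expectation $O(n/\tau)(N+3\tau\sqrt{3n})=o(N)$. Markov's inequality
proves the claim.

Finally, suppose that $K_T\ge b_0+2u$ and that no $F_l$ occurs. By
induction, $K_{T+lu}\ge b_0+2u-5hl\ge b_0+u$ for $0\le l\le m$. By
(\ref{step}), the event in (\ref{nothigh}) then occurs. Therefore
$\Prob(K_T\ge(1+3\eta)a+1)\to0$. Since $K_T\le3n$ and $\eta$ can be
arbitrarily small, Case 1 is complete.

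\medskip
\noindent{\it Case 2: $\theta\to0$.} Here the game is close to
Bulgarian solitaire, and $a\sim\sqrt{2N}$, because
$$0\le\frac{2N}{a^2}-1=\sum_i\frac{a\nu_i^2}{1-a\nu_i}
\le\frac{a\theta}{\gamma n}.$$
Call step $t$ a \emph{collision} if $X_{J_t}(t)>0$. Pile $j$ loses a
card whenever it is nonempty, and it gains on average at most $3n\nu_j$
cards per step. Hence
$\sum_{t=0}^{3\tau-1}\Prob(X_j(t)>0)\le X_j(0)+9\tau n\nu_j$.
Multiplying by $\nu_j$ and summing, we see that the expected number of
collisions in $[0,3\tau)$ is at most $\nu_1N+9\tau\theta=o(\tau)$.

Fix an integer $m\ge1$. Put $w=\lfloor3n\rfloor+1$ and
$V_l=[T-(m+1-l)w,\,T]$. Let $C$ be the number of collisions in $V_0$.
By (\ref{avg}), $\E C=o(n)$. We claim that for $0\le l\le m$,
\begin{equation}\label{slope}
K_{t'}-K_t\le\frac{t'-t}{l+1}+l(2C+1)
\qquad\mbox{for all }t<t'\mbox{ in }V_l .
\end{equation}
This is a discrete analogue of the one-sided estimate of \cite{oleinik}
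for conservation laws. For the deterministic game, \cite{gh} similarly
trace a rise in the number of piles back to an earlier, steeper rise.

For $l=0$, (\ref{slope}) follows from (\ref{step}). Assume it for some
$l<m$, and take $t<t'$ in $V_{l+1}$. Put $f(s)=s+K_s$. Then $f(t-w)<t$
and $f(t'-1)\ge t'$. Let $s'$ be the first time after $t-w$ with
$f(s')\ge t'$, and let $s$ be the last time in $[t-w,s')$ with
$f(s)<t$. Both times lie in $V_l$, so
$$t'-t<f(s')-f(s)\le\frac{l+2}{l+1}(s'-s)+l(2C+1).$$
Consequently $s'-s\ge\frac{l+1}{l+2}(t'-t)-l(2C+1)$.

Every $v$ strictly between $s$ and $s'$ has $t\le f(v)<t'$. Call such a
$v$ \emph{clean} if it is not a collision and the form $J_v$ is not
heard strictly between $v$ and $f(v)$. If $v$ is not clean, then either
$v$ or the next occurrence of $J_v$ is a collision in $V_0$. So all but
at most $2C$ of these times are clean. For clean $v$, pile $J_v$ has
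size one at time $f(v)$, and different clean times give different pairs
$(J_v,f(v))$. Summing (\ref{step}) over $[t,t')$, we obtain
$$K_{t'}-K_t\le(t'-t)-(s'-s-1-2C)\le\frac{t'-t}{l+2}+(l+1)(2C+1).$$
This proves (\ref{slope}).

By (\ref{window}) with $u=\lceil\sqrt{2N}\rceil\le w$, some
$t\in[T-w,T)$ has $K_t\le N/u+(u-1)/2\le\sqrt{2N}$. Now (\ref{slope})
with $l=m$ gives
$$K_T\le\sqrt{2N}+\frac{w}{m+1}+m(2C+1).$$
Thus $\limsup\E(K_T-a)^+/n\le3/(m+1)$, and $m$ is arbitrary.
\qed

\subsection{The frequencies of the learner}

We can now prove that (\ref{Q}) describes the learner.

\begin{theorem}\label{thm:BE}
For any sequence of sources and learners with $N\to\infty$:
\begin{enumerate}[(a)]
\item $\sum_i(1-a\nu_i)\,|P_i-Q_i|\to0$;
\item if $\nu_1\to0$, then $\E|K/a-1|\to0$;
\item if (\ref{sub}) holds, then $\max_i|P_i/Q_i-1|\to0$.
\end{enumerate}
\end{theorem}

Since $1-a\nu_i>1-\nu_i/\nu_1$, the weight in (a) can be small only for
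forms that are nearly tied with form 1, including form 1 itself.

\medskip

{\bf Proof}: {\it Step 1: the upper bound in (c), and (b) under
(\ref{sub}).} Let $\Delta_t=(K_t-a)^+/n\in[0,3]$. For any $\tau$ as in
Proposition \ref{prop},
$$\varepsilon=\max_{x\ \mathrm{recurrent}}\E[\Delta_T\mid X(0)=x]\to0 .$$
In particular $\delta=\E\Delta_0\to0$. As $\delta$ does not depend on
$\tau$, we may choose $\tau$ so that $\tau/n\to\infty$ and
$(\tau/n)^2\delta\to0$.

Let $H_i$ be the number of occurrences of form $i$ in $[0,2\tau)$. Then
$Y_i(T)\le X_i(0)+3nH_i$ and $\E H_i^2=O(\tau^2/n^2)$. By stationarity
and the Cauchy--Schwarz inequality,
$$\E[Y_i\Delta]=\E[Y_i(T)\Delta_T]
\le\varepsilon\,\E X_i+3n\,(3\delta\,\E H_i^2)^{1/2}
=\varepsilon\,\E X_i+o(n),$$
uniformly in $i$. Substituting $K\le a+n\Delta$ in (\ref{ident}), we get
$$\E X_i\le\nu_i\big((a+\varepsilon n)\E X_i+\beta+o(N)\big).$$
We have $n\nu_i=O(1)$, $1-a\nu_i\ge\gamma$ and $\beta=O(N)$. Therefore,
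uniformly in $i$,
\begin{equation}\label{upper}
P_i\le\big(2\beta/a^2+o(1)\big)Q_i .
\end{equation}
Now $\E(K^2-a^2)^+\le(3n+a)n\delta=o(N)$, so $2\beta\le a^2+o(N)$. This
gives the upper bound in (c). On the other hand, summing (\ref{upper})
over $i$ gives $2\beta\ge a^2-o(N)$, and so $\E K^2\ge a^2-o(N)$. Hence
$$a\,\E(a-K)^+\le\E(a^2-K^2)^+=a^2-\E K^2+\E(K^2-a^2)^+=o(N).$$
Together with $\delta\to0$, this shows that $\E|K-a|=o(a)$.

{\it Step 2: the lower bound in (c).} Let $b=\lfloor a\rfloor$. By Step
1 we can choose integers $t$ with $t/a\to\infty$ and
$t\,\E|K-a|=o(a^2)$. Since $J_s$ is independent of $K_s$, parts (ii)
and (iii) of Lemma \ref{lem:Z} give
$$\E X_i\ge\frac{b(b-1)\nu_i}{2(1-b\nu_i)}-\frac{4b^3\nu_i}{\gamma^3t}
-t\nu_i\,\E|K-a|=(1-o(1))NQ_i,$$
uniformly in $i$. Here we used $NQ_i\ge a^2\nu_i/2$.

{\it Step 3: part (b).} If $\nu_1\to0$, then $a\to\infty$ by
(\ref{abounds}). In view of Step 1, we may pass to a subsequence along
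which $a\nu_1\to1$. Fix $0<\gamma<1$, put $z=(1-\gamma)a$, and consider
a second learner with the same input and
$N'=\lfloor\Phi(z)\rfloor\le N$ cards. Then $N'\to\infty$, and the
parameter $a'$ of this learner is at most $z$, so it satisfies
(\ref{sub}). Also $\Phi(z)-1\le\Phi(a')\le(a'/z)^2\Phi(z)$, so
$a'\sim z$. Since $K\ge K'$, Step 1 gives
$\E(a-K)^+\le\gamma a+o(a)$. By (\ref{EK}), $\E K\le a+o(a)$. Hence
$$\E|K-a|=\E K-a+2\,\E(a-K)^+\le2\gamma a+o(a),$$
and $\gamma$ is arbitrary.

{\it Step 4: part (a).} We may assume that $a$ tends to infinity or is
bounded. In the first case $\nu_1<1/a\to0$, so (b) applies. Rewrite
(\ref{ident}) as
$$N(1-a\nu_i)(P_i-Q_i)
=\nu_i\big(\E[(K-a)Y_i]-a\Prob(X_i>0)+\beta-a^2/2\big).$$
The sum of the absolute values is at most
$$\nu_1N\,\E|K-a|+a+\tfrac12(3n+a)\E|K-a|+\tfrac32n=o(N).$$
In the second case, $\sum_i(1-a\nu_i)Q_i=a^2/(2N)\to0$. Also, by
(\ref{abounds}) and (\ref{finite}),
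$$\sum_i(1-a\nu_i)P_i=(1-a\nu_1)+a\sum_i(\nu_1-\nu_i)P_i
\le\frac{a^2}{2N}+\frac{4a}{n}\to0 .$$
This completes the proof.
\qed

\bigskip

The next theorem locates the point at which the dominant form starts to
take a positive share of the learner's speech. Recall $N_c$ from
(\ref{main}).

\begin{theorem}\label{thm:thr}
Fix $\gamma>0$. As $N\to\infty$, uniformly over all $M$ and all sources
with $\nu_2\le(1-\gamma)\nu_1$,
$$\sum_i|P_i-Q_i|\to0\qquad\mbox{and}\qquad
P_1=\Big(1-\frac{N_c}{N}\Big)^++o(1).$$
\end{theorem}

{\bf Proof}: For $i\ge2$ we have $1-a\nu_i\ge\gamma$. Moreover
$|P_1-Q_1|\le\sum_{i\ge2}|P_i-Q_i|$. The first statement thus follows
from Theorem \ref{thm:BE}(a), and it remains to estimate $Q_1$. We have
\begin{equation}\label{rest}
N(1-Q_1)=\sum_{i\ge2}\frac{a^2\nu_i}{2(1-a\nu_i)}.
\end{equation}
The right side increases with $a$, and it equals $N_c$ at $a=1/\nu_1$.
Hence $Q_1\ge(1-N_c/N)^+$, which settles the subsequences with
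$Q_1\to0$. If $Q_1$ is bounded away from zero, then
$1-a\nu_1\le a/(2NQ_1)\to0$. Each term of (\ref{rest}) is then
asymptotic to its value at $a=1/\nu_1$, uniformly in $i\ge2$. So
$N(1-Q_1)\sim N_c$, and the result follows.
\qed

\bigskip

Near ties have to be excluded. Take $M=2$ and $\nu_1/\nu_2=1+3/(2L)$,
and let $L\to\infty$. The exact formula of \cite{mk} gives
$P_1\to1/3+1/(e^{3/2}-1)\approx0.62$, whereas $Q_1\to2/3$ and
$1-N_c/N\to1/3$.

\section{Applications}\label{sect:app}

We return to the original parameters, $N=L(M-1)$.

\subsection{How frequent must the dominant form be?}

Let form 1 have frequency $\nu>1/M$, and let the other forms be equally
frequent. Then $N_c/N=L_c/L$, where
$$L_c=\frac{1-\nu}{2\nu(M\nu-1)}.$$
Keep $L$ fixed, let $M\to\infty$, and suppose that
$\nu\sqrt{2LM}\to c\in[0,\infty]$. Then
\begin{equation}\label{c}
P_1\sim\frac{\nu}{1-c}\quad\mbox{if }c<1,\qquad\qquad
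P_1\to1-\frac1{c^2}\quad\mbox{if }c\ge1 .
\end{equation}
The second statement is Theorem \ref{thm:thr}. For the first,
$a\le\sqrt{2N}$ gives $a\nu\le c+o(1)$ and $a\nu_2\to0$. So (\ref{sub})
holds, $\Phi(a)\sim a^2/2$, and $a\nu\to c$. Theorem \ref{thm:BE}(c)
now applies.

This qualifies the observation that a frequency just above $1/M$ is
enough for boosting. By (\ref{Lbound}) it is enough when $L$ is large.
For fixed $L$, however, the relevant scale is $1/\sqrt{2LM}$. A form
that is a hundred times as frequent as each of its competitors is
asymptotically only matched. More generally, Theorem \ref{thm:BE}(c)
shows that $P_i\sim\nu_i$ for all $i$ whenever $N\to\infty$ and
$\nu_1\sqrt N\to0$. The same learner thus matches some sources and
regularizes others.

\subsection{Scattered noise and Zipf's law}

Suppose that $\nu_1>\nu_2$, and split one of the minor forms into two,
keeping their total frequency. The function $y\mapsto y/(\nu_1-y)$ is
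strictly convex and vanishes at zero, so $N_c$ decreases, while $N$
increases. Both changes lower the ratio $N_c/N$ in (\ref{main}). This
is the direction of the effect that \cite{hkn} found in adults.

Next let $\nu_i$ be proportional to $i^{-\alpha}$, with $0<\alpha<1$
fixed. Theorem \ref{thm:thr} applies, since $\nu_2/\nu_1=2^{-\alpha}$.
As $M\to\infty$,
$$N_c=\frac1{2\nu_1}\sum_{i=2}^M\frac1{i^\alpha-1}
\sim\frac{M^{2-2\alpha}}{2(1-\alpha)^2}.$$
For fixed $L$ it follows that $P_1\to0$ if $\alpha<1/2$, and $P_1\to1$
if $\alpha>1/2$. At the critical exponent $\alpha=1/2$ we get
$P_1\to(1-2/L)^+$.

\subsection{Several generations}

In iterated learning, weak regularization can accumulate over
generations \citep{rg}. Suppose that each generation learns from a
source whose frequencies are the means $P_i$ of the previous one. Fix
$L$, and let the first source have equally frequent minor forms and
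$$\nu\sim\frac{1}{(g+r)\sqrt{2LM}}\qquad(M\to\infty),$$
where the integer $g\ge0$ and the number $0<r<1$ are fixed. By
symmetry, the minor forms remain equally frequent. By (\ref{c}), as
long as $c<1$ a generation replaces $c$ by $c/(1-c)$, that is, it
lowers $1/c$ by one. So the frequency of the dominant form tends to $0$
in each of the first $g$ generations of learners, to $1-r^2$ in
generation $g+1$, and to $1$ in generation $g+2$. After $g$ generations
in which it stays rare, the form takes over the language in two.

\section{Conclusions}\label{sect:conc}

With many forms, the learner of \cite{mk} plays a random Bulgarian
solitaire. When the number of cards is large and one form leads by a
fixed factor, its mean stationary frequencies follow a Bose--Einstein
law. The minor forms hold $\min(N,N_c)+o(N)$ cards on average, and the
remaining cards collect on the dominant form. Frequency matching and
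regularization appear as two regimes of one algorithm, and the source
determines which of them is seen.

Three questions remain open. We have not determined how nearly tied
dominant forms share their cards when $a\nu_1\to1$. Theorems
\ref{thm:BE} and \ref{thm:thr} come with no rate of convergence.
Finally, (\ref{Lbound}) proves $P_1>\nu_1$ only for $L$ above an
explicit bound, and we do not know whether this inequality holds for
all $M$ and all $N\ge2$ whenever $\nu_1>\nu_2$.

\end{document}
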